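\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent{\em Proof}\ }{\hfill$\Box$\par\medskip}

\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Ballantine factorizations over the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real matrix with positive determinant is a product of five symmetric positive definite matrices, each of them an optimal transport map between Gaussian distributions. We ask what remains of this theorem of Ballantine when the factors must have integer entries. In the plane no bound survives: $-I$ has no such factorization, and the shear with off-diagonal entry $12m\neq0$ requires exactly $4|m|+1$ factors. In high dimensions Ballantine's bound returns. For $n\geq147$, every matrix in $\SL_n(\Z)$ is a product of five symmetric positive definite integer matrices, and five cannot be lowered when $n$ is even. For every $n\geq3$, at most $101$ factors are needed in $\SL_n(\Z)$. In both bounds, one additional factor covers all integer matrices with positive determinant.
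\end{abstract}

\section{Introduction}

Two positive\footnote{Throughout, `positive' means symmetric and positive definite, and `integral' means having integer entries.} factors can only produce a diagonalizable matrix with positive spectrum, and yet five produce every real matrix with positive determinant, whatever its size. This is Ballantine's theorem \cite{B2,B3,B4}. Abdelgalil and Georgiou \cite{AG} interpret the factors as successive optimal transport maps between Gaussian distributions. By tracking the rotation accrued in each step, they sort $2\times2$ matrices by the number of factors required, and they construct six factors in any dimension. The interest of a uniform bound comes from control, where it limits the number of gradient flows needed to realize a state transition matrix \cite{AGcontrol}.

The factors in \cite{AG} are built from matrix square roots and are in general irrational. Our goal is to find out how far these results can be strengthened by asking for \emph{integral} factors of an integral matrix. When the determinant is one, this means that every transport step carries the lattice $\Z^n$ onto itself.

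The answer depends on the dimension. In the plane, the total angle through which an integral factorization of a matrix in $\SL_2(\Z)$ turns a particle is dictated by that matrix. Since each step contributes less than a right angle, this gives a lower bound on the number of factors. It is attained by a family of shears that need three real factors but arbitrarily many integral ones (Theorem~\ref{thm:plane}). Our main result (Theorem~\ref{thm:main}) is that for $n\geq147$ \emph{five integral factors suffice for every matrix in $\SL_n(\Z)$}. For even $n$ this is optimal, since $-I$ needs five factors even over the reals. The same proof gives the bound $101$ for all $n\geq3$.

Ballantine's theorem has analogues for operators \cite{Phillips} and for diffeomorphisms \cite{AGdiff}. Over the integers, Taussky \cite{Taussky} studied products of two symmetric matrices; see \cite{Laffey} for a survey of related factorization problems. A bound of order $n^2$ on the number of positive factors, for $n\geq3$, follows easily from the theorem of Carter and Keller \cite{CK} on products of elementary matrices. We are not aware of an earlier bound that is independent of $n$.

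Our starting point is Sourour's proof of Ballantine's theorem \cite{Sourour}, which writes a matrix, up to similarity, as a product of two triangular matrices with distinct positive diagonal entries. This cannot be copied in $\SL_n(\Z)$, where triangular matrices have diagonal entries $\pm1$. We use instead block triangular matrices whose diagonal blocks have disjoint spectra modulo every prime. A reduction by congruence, in the spirit of Newman's tridiagonal form for symmetric matrices \cite{Newman}, confines the remaining difficulty to one $3\times3$ Schur complement. We factor it by the Carter--Keller theorem and spread the pieces along the diagonal of a single large factor. The idea of trading the length of a word for dimension in this way is due to Dennis and Vaserstein \cite{DV}, who used it for commutators.

Section~\ref{sec:lattice} collects the building blocks, and Section~\ref{sec:plane} treats the plane. Section~\ref{sec:stair} gives the reduction by congruence and Section~\ref{sec:main} the main theorem. Section~\ref{sec:remarks} lists what is left open.

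\section{Transport that preserves the integer lattice}\label{sec:lattice}

\subsection{Integral positive maps}

A positive matrix $\Phi$ is the optimal transport map from $N(0,\Sigma)$ to $N(0,\Phi\Sigma\Phi)$, so a product $\Phi_k\cdots\Phi_1$ describes a path with $k$ legs in the space of Gaussian distributions \cite{AG}. For an integral matrix $A$, let $\ell(A)$ be the least $k\geq1$ such that $A$ is a product of $k$ integral positive matrices, with $\ell(A)=\infty$ if there is none. If $\det A=1$, all factors have determinant one. We write
\[
\cP_k=\{A\in\SL_n(\Z)\mid \ell(A)\leq k\},
\]
the size being clear from the context. Since $I$ is positive, each member of $\cP_k$ is a product of exactly $k$ factors. These classes are closed under inverses and direct sums.

Similarity, $A\mapsto gAg^{-1}$, and congruence, $A\mapsto gAg^\top$, always refer to $g\in\GL_n(\Z)$. The identities
\[
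g\Phi_1\Phi_2g^{-1}=(g\Phi_1g^\top)(g^{-\top}\Phi_2g^{-1}),\qquad
gAg^\top=(gAg^{-1})(gg^\top)
\]
give the following rules:
\begin{equation}\label{eq:invariance}
A\in\cP_{2k}\quad\Longrightarrow\quad gAg^{-1}\in\cP_{2k}\ \mbox{ and }\ gAg^\top\in\cP_{2k+1}.
\end{equation}

\subsection{Coprime spectra}

We call two square integral matrices, possibly of different sizes, \emph{coprime} if for every prime $p$ their reductions modulo $p$ have no common eigenvalue in the algebraic closure $\overline{\mathbb F}_p$. Our supply of such matrices comes from the $d\times d$ tridiagonal matrices
\[
T_d=\begin{bmatrix}1&1&&\\1&2&\ddots&\\&\ddots&\ddots&1\\&&1&2\end{bmatrix},\qquad d\geq1.
\]
Each lies in $\cP_1$, because $T_d=gg^\top$ for the lower bidiagonal matrix $g$ of ones.

\begin{lemma}\label{lem:coprime}
The following hold:
\begin{itemize}
\item[i)] If $Y,Z\in\cP_2$ are coprime, then every integral block triangular matrix with diagonal blocks $Y$ and $Z$ lies in $\cP_2$.
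\item[ii)] If $\gcd(2c+1,2d+1)=1$, then $T_c$ and $T_d$ are coprime. In particular, $T_1,T_2,T_3$ are pairwise coprime.
\item[iii)] For every $d\geq1$ there is a $d\times d$ matrix $J_d\in\cP_2$, coprime to $T_3$, with ones on the first subdiagonal and zeros below it.
\end{itemize}
\end{lemma}

\begin{pf}
i) The Sylvester map $N\mapsto YN-NZ$ is invertible modulo every prime. Hence its determinant is $\pm1$, and it is a bijection on integral matrices. The identity
\[
\begin{bmatrix}I&-N\\0&I\end{bmatrix}
\begin{bmatrix}Y&0\\0&Z\end{bmatrix}
\begin{bmatrix}I&N\\0&I\end{bmatrix}
=\begin{bmatrix}Y&YN-NZ\\0&Z\end{bmatrix}
\]
and \eqref{eq:invariance} settle the upper triangular case. The lower triangular case follows by interchanging the blocks.

ii) The polynomials $f_d(t)=\det(tI-T_d)$ satisfy $f_{d+1}=(t-2)f_d-f_{d-1}$, with $f_0=1$ and $f_1=t-1$. By induction,
\[
f_d(2+z+z^{-1})=z^{-d}+z^{-d+1}+\cdots+z^d .
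\]
Suppose that $f_c$ and $f_d$ have a common root in $\overline{\mathbb F}_p$, and write it as $2+z+z^{-1}$. Then $z^{2c+1}=z^{2d+1}=1$, so $z=1$. The displayed formula now shows that $p$ divides both $2c+1$ and $2d+1$, a contradiction.

iii) If $7\nmid 2d+1$, take $J_d=T_d$. Otherwise $d\geq3$, and we write $d=c+c'$ with $c\geq1$ and $c'-c\in\{1,2\}$. The odd numbers $2c+1$ and $2c'+1$ differ by $2$ or $4$, so they are relatively prime. Their sum is $1$ modulo $7$. If one of them were divisible by $7$, their difference would be $\pm1$ modulo $7$, which it is not. Thus $T_c,T_{c'},T_3$ are pairwise coprime. Let $J_d$ be $T_c\oplus T_{c'}$ with the entry in position $(c+1,c)$ changed to $1$, and apply i).
\end{pf}

\subsection{Products in dimension three}

An \emph{elementary} matrix has the form $I+s\,e_ie_j^\top$, where $i\neq j$, $s\in\Z$, and $e_1,e_2,\ldots$ is the standard basis. Carter and Keller proved that, for $n\geq3$, every matrix in $\SL_n(\Z)$ is a product of at most $\frac12(3n^2-n)+36$ elementary matrices \cite{CK}; see also \cite[Section 4.1]{BHV}. We need only the case $n=3$, where the bound is $48$.

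Let $\cQ$ be the set of $3\times3$ matrices in $\cP_2$ that are coprime to $T_3$. It contains $I$ and is invariant under similarity.

\begin{lemma}\label{lem:48}
Every matrix in $\SL_3(\Z)$ is a product of $48$ members of $\cQ$.
\end{lemma}

\begin{pf}
It suffices to write a product of two elementary matrices, $E=I+s\,e_ie_j^\top$ and $E'=I+s'e_ke_l^\top$, as a product of two members of $\cQ$. The subsets $\{i,j\}$ and $\{k,l\}$ of $\{1,2,3\}$ intersect, and after permuting coordinates we may assume that both contain $1$. Then $E$ and $E'$ are each block triangular for the partition $3=1+2$, with identity diagonal blocks. Put $\Lambda=T_1\oplus T_2$ and write
\[
EE'=(E\Lambda)(\Lambda^{-1}E').
\]
Each factor is block triangular with diagonal blocks $T_1$ and $T_2^{\pm1}$. The matrix $T_2^{-1}$ is positive and has the same characteristic polynomial as $T_2$. By Lemma~\ref{lem:coprime}, both factors lie in $\cQ$.
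\end{pf}

\section{Rotational displacement in $\Z^2$}\label{sec:plane}

We first show that the plane admits no uniform bound. We use the classical presentation \cite[Appendix A]{KT}
\begin{equation}\label{eq:presentation}
\SL_2(\Z)=\langle a,b\mid aba=bab,\ (aba)^4=I\rangle,\quad
a=\begin{bmatrix}1&1\\0&1\end{bmatrix},\ \
b=\begin{bmatrix}1&0\\-1&1\end{bmatrix}.
\end{equation}
For a word $w=w_r\cdots w_1$ in the letters $a^{\pm1},b^{\pm1}$, let $\varepsilon(w)$ be the sum of the exponents. By \eqref{eq:presentation}, it induces a homomorphism $\bar\varepsilon:\SL_2(\Z)\to\Z/12\Z$.

A particle at $x_0=x\in\mathbb R^2\setminus\{0\}$ visits the points $x_i=w_ix_{i-1}$, and its total angular displacement is
\[
\theta(w,x)=\sum_{i=1}^r\angle(x_{i-1},x_i),
\]
with oriented angles taken in $(-\pi,\pi)$. The letters have no negative eigenvalue, so $\theta$ is well defined and continuous in $x$. Part i) below is a form of the familiar relation between winding and the number twelve, cf.\ \cite{PRV}.

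\begin{lemma}\label{lem:angle}
The following hold:
\begin{itemize}
\item[i)] The quantity $\theta(w,x)+\frac{\pi}{6}\varepsilon(w)$ depends only on $x$ and on the matrix that $w$ represents.
\item[ii)] Every positive $\Phi\in\SL_2(\Z)$ is represented by a word $w$ with $\varepsilon(w)=0$ and $|\theta(w,x)|<\pi/2$ for all $x\neq0$.
\end{itemize}
\end{lemma}

\begin{pf}
i) Cancelling a letter against its inverse changes neither term. Both $aba$ and $bab$ represent the rotation by $-\pi/2$, so by continuity their displacements do not depend on $x$. Both move $(1,0)^\top$ through $(1,-1)^\top$ to $(0,-1)^\top$, so both displacements equal $-\pi/2$. Hence replacing $aba$ by $bab$ changes neither term, while inserting $(aba)^4$ changes $\theta$ by $-2\pi$ and $\varepsilon$ by $12$. The claim follows from \eqref{eq:presentation}.

ii) By the reduction theory of binary quadratic forms, $\Phi=gg^\top$ for some $g\in\SL_2(\Z)$. Since $a^\top=b^{-1}$ and $b^\top=a^{-1}$, transposing a word for $g$ gives a word for $g^\top$ with the opposite exponent sum. Let $w$ be the concatenation of the two words.

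Now multiply the off-diagonal entry of every letter by $t\in[0,1]$. The product becomes a positive matrix $g_tg_t^\top$, so the displacement of $x$ lies in $(-\pi/2,\pi/2)+2\pi\Z$. It is continuous in $t$ and vanishes at $t=0$. Therefore it lies in $(-\pi/2,\pi/2)$ at $t=1$.
\end{pf}

\begin{thm}\label{thm:plane}
The following hold in $\SL_2(\Z)$:
\begin{itemize}
\item[a)] $\ell(A)<\infty$ if and only if $\bar\varepsilon(A)=0$. In particular, $\ell(-I)=\infty$.
\item[b)] For every integer $m\neq0$,
\[
\ell\left(\begin{bmatrix}1&12m\\0&1\end{bmatrix}\right)=4|m|+1 .
\]
\end{itemize}
\end{thm}

\begin{pf}
a) Necessity follows from Lemma~\ref{lem:angle}.ii). Conversely, by \eqref{eq:invariance} the matrices with $\ell<\infty$ form a normal subgroup, and it contains $aa^\top=ab^{-1}$. In the quotient we thus have $a=b$ and $a^{12}=I$, so the subgroup contains $\ker\bar\varepsilon$. Finally, $-I=(aba)^2$ has $\bar\varepsilon=6$.

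b) Taking inverses, we may assume $m>0$. Suppose that $a^{12m}=\Phi_k\cdots\Phi_1$ with integral positive factors. Concatenating the words from Lemma~\ref{lem:angle}.ii) gives a word $w$ with $\varepsilon(w)=0$ and $\theta(w,e_1)<k\pi/2$. The word $a^{12m}$ has exponent sum $12m$ and does not move $e_1$. By Lemma~\ref{lem:angle}.i), $\theta(w,e_1)=2\pi m$, and so $k\geq4m+1$.

For the upper bound, put $\Phi=aa^\top$ and $Z=a^{-3}\Phi a^3\in\cP_2$. The matrix
\[
\Phi a^{-3}=\begin{bmatrix}2&-5\\1&-2\end{bmatrix}
\]
has square $-I$, and hence $\Phi Z=-a^6$. Consequently
\[
a^{12m}=(\Phi Z)^{2m}
=(\Phi Z\Phi^{-1})(\Phi^2Z\Phi^{-2})\cdots(\Phi^{2m}Z\Phi^{-2m})\,\Phi^{2m}.
\]
Each of the $2m$ brackets lies in $\cP_2$, and $\Phi^{2m}$ is positive.
\end{pf}

Over the reals three factors suffice for any shear, since its product with $\diag(1,2)$ has distinct positive eigenvalues.

\section{Reduction to staircase form}\label{sec:stair}

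We call an integral matrix $X$ of size $n\times n$ or $n\times(n-3)$ a \emph{staircase} matrix if
\[
X_{j+3,j}=1\quad\mbox{and}\quad X_{ij}=0\ \mbox{ for } i>j+3,\qquad 1\leq j\leq n-3 .
\]
We show that this form can always be reached by congruence. Creating the zeros is routine. The point is to make all entries of the third subdiagonal equal to one, including the last.

A \emph{lattice} is a free abelian group of finite rank, and a vector is \emph{primitive} if it belongs to a basis. We use the following consequence of the Smith normal form.
\begin{itemize}
\item[(S)] If $K\subset\Z^r$ is a subgroup and $\Z^r/K$ is generated by $k<r$ elements, then $K$ contains $r-k$ vectors of some basis of $\Z^r$.
\end{itemize}

\begin{lemma}\label{lem:lattice}
Let $L$ be a lattice, and let $\varphi:L\to\Z^s$ and $\psi:L\to\Z^r$ be surjective homomorphisms. Assume that either
\begin{itemize}
\item[i)] $s<r$, or
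\item[ii)] $s=r$ and $\psi(\ker\varphi)$ contains a primitive vector.
\end{itemize}
Then there is a subgroup $H\subset L$ that $\varphi$ maps isomorphically onto $\Z^s$, and that $\psi$ maps isomorphically onto a direct summand of $\Z^r$.
\end{lemma}

\begin{pf}
i) We use induction on $s$, the case $s=0$ being trivial. Let $s\geq1$ and let $\varphi_1$ be the first coordinate of $\varphi$. The group $\Z^r/\psi(\ker\varphi_1)$ is cyclic and $r\geq2$. By (S) there are $y\in\ker\varphi_1$ and a homomorphism $\lambda:\Z^r\to\Z$ with $\lambda\psi(y)=1$. Take $x$ with $\varphi_1(x)=1$, and add a multiple of $y$ to it so that $\lambda\psi(x)=1$. Both $\varphi(x)$ and $\psi(x)$ are then primitive. Apply the induction hypothesis to the induced maps from $L/\Z x$ onto $\Z^s/\Z\varphi(x)$ and $\Z^r/\Z\psi(x)$, and let $H$ be the preimage in $L$ of the resulting subgroup.

ii) Let $u=\psi(y)$ be primitive, with $\varphi(y)=0$. Apply i) to the map $L\to\Z^r/\Z u\cong\Z^{r-1}$ induced by $\psi$ and to the map $\varphi$, in this order. We obtain a subgroup $H_0$ of rank $r-1$ such that $\Z^r=\psi(H_0)\oplus\Z u$ and $\Z^r=\varphi(H_0)\oplus\Z\varphi(x)$ for some $x\in L$. Adding a multiple of $y$ to $x$ does not affect $\varphi(x)$, and lets us arrange that $\psi(x)\in u+\psi(H_0)$. Take $H=H_0+\Z x$.
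\end{pf}

\begin{prop}\label{prop:stair}
For $n\geq3$, every $A\in\GL_n(\Z)$ is congruent to a staircase matrix.
\end{prop}

\begin{pf}
Put $\beta(x,y)=x^\top Ay$. Call a basis $v_1,\ldots,v_n$ of $\Z^n$ \emph{$j$-reduced} if
\[
\beta(v_{i+3},v_i)=1\quad\mbox{and}\quad\beta(v_l,v_i)=0\qquad\mbox{for all } i\leq j \mbox{ and } l>i+3 .
\]
Every basis is $0$-reduced, and we seek one that is $(n-3)$-reduced. Given a $j$-reduced basis, let
\[
L=\langle v_{j+1},\ldots,v_n\rangle,\qquad N=\langle v_{j+4},\ldots,v_n\rangle,\qquad N^*=\mathrm{Hom}(N,\Z),
\]
and define $\psi:L\to N^*$ by $\psi(y)=\beta(\cdot,y)|_N$. This map is onto, because $A$ is invertible over $\Z$ and $\beta(N,v_i)=0$ for $i\leq j$. The basis remains $j$-reduced if we add to some $v_l$, with $l>j$, a combination of later basis vectors. It also remains so if we change the basis of $N$.

\smallskip
\emph{Step 1: $N$ has rank at least two.} Let $\varphi:L\to\Z$ be the coordinate along $v_{j+1}$. Lemma~\ref{lem:lattice}.i) gives $v\in L$ such that $\varphi(v)=1$ and $\psi(v)$ is primitive. Replace $v_{j+1}$ by $v$, and choose the basis of $N$ so that $\psi(v)$ takes the values $1,0,\ldots,0$ on it. The new basis is $(j+1)$-reduced, and the new $N$ is $\ker\psi(v)$.

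\smallskip
\emph{Step 2: $N$ has rank four.} We claim that $v$ in Step 1 can be chosen so that the new $N$ contains vectors $x,y$ with $\beta(x,y)=1$.

Since $N^*/\psi(\ker\varphi)$ is cyclic, (S) gives a primitive $w\in N$ such that $\psi(\ker\varphi)$ contains every functional that vanishes at $w$. Since $L/N$ has rank three, $N^*/\psi(N)$ is generated by three elements. By (S) again, there is $y_0\in N$ such that $\beta(\cdot,y_0):N\to\Z$ is onto.

Apply Lemma~\ref{lem:lattice}.i) to this last map and to $N\to N/\Z w\cong\Z^3$. We get $x\in N$ such that $\beta(x,y_0)=1$ and $w,x$ are part of a basis of $N$. Apply it once more, to the surjections $\beta(x,\cdot):N\to\Z$ and $N\to N/\langle w,x\rangle\cong\Z^2$. We get a basis $w,x,y,z$ of $N$ with $\beta(x,y)=1$. Define $\xi\in N^*$ by
\[
\xi(w)=\beta(w,v_{j+1}),\qquad\xi(x)=\xi(y)=0,\qquad\xi(z)=1 .
\]
This functional is primitive, and $\xi-\psi(v_{j+1})$ vanishes at $w$. Hence $\xi=\psi(v)$ for some $v$ with $\varphi(v)=1$. As $x,y\in\ker\xi$, the claim follows.

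\smallskip
\emph{Step 3: $N$ has rank three and contains $x,y$ with $\beta(x,y)=1$.} Here $j=n-6$. The functional $\psi(y)$ is primitive, so Lemma~\ref{lem:lattice}.ii) applies to the quotient map $L\to L/N\cong\Z^3$ and to $\psi$. It gives $L=H\oplus N$ with $\psi:H\to N^*$ an isomorphism. Add vectors of $N$ to $v_{j+1},v_{j+2},v_{j+3}$ so that they form a basis of $H$. Then take the basis of $N$ that is dual to their images under $\psi$. The resulting basis of $\Z^n$ is $(n-3)$-reduced.

\smallskip
For $n\geq7$, we repeat Step 1 until $N$ has rank four, and then use Steps 2 and 3. For $n=6$, we pick $x,y$ with $\beta(x,y)=1$, start from a basis with $x,y\in\langle v_4,v_5,v_6\rangle$, and use Step 3. For $n=4,5$, we take $j=0$ and apply Lemma~\ref{lem:lattice}.i) to $\psi$ and $L\to L/N$, in this order. Then $H\oplus N$ is a direct summand of $\Z^n$. We let $v_1,\ldots,v_{n-3}$ be the basis of $H$ dual under $\beta$ to $v_4,\ldots,v_n$, and complete these vectors to a basis. For $n=3$ there is nothing to prove.
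\end{pf}

\section{Factorization into integral positive factors in $\Z^n$}\label{sec:main}

A similarity can prescribe all but the last three columns of a staircase matrix, much as in the canonical forms of a linear system with three inputs \cite{Luenberger}. We use this freedom to place the factors from Lemma~\ref{lem:48} side by side.

\begin{prop}\label{prop:four}
Let $n\geq3$ and $q=\lfloor n/3\rfloor-1$. Every staircase matrix $X\in\SL_n(\Z)$ satisfies
\[
\ell(X)\leq4+2\max\{0,\,48-q\}.
\]
\end{prop}

\begin{pf}
\emph{Step 1: the prescribed columns.} Split $\{1,\ldots,n-3\}$ into its residue classes modulo $3$. Let $W_0$ be the $(n-3)\times(n-3)$ matrix whose principal submatrix on each nonempty class is the matrix $J_d$ of the appropriate size, and whose other entries vanish. It is similar to a direct sum of matrices $J_d$. By Lemma~\ref{lem:coprime}.iii), it lies in $\cP_2$ and is coprime to $T_3$. Append three rows to obtain the $n\times(n-3)$ staircase matrix
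\[
W=\begin{bmatrix}W_0\\C\end{bmatrix},
\]
where the only nonzero entries in $C$ are the required ones, $W_{j+3,j}=1$.

Write $n=\rho+3(q+1)$ with $0\leq\rho\leq2$. For $Q_1,\ldots,Q_q\in\cQ$, to be chosen later, put
\[
\Delta=I_\rho\oplus Q_1\oplus\cdots\oplus Q_q .
\]
This matrix also lies in $\cP_2$ and is coprime to $T_3$.

Partition $\{1,\ldots,n\}$ into consecutive blocks numbered $0,1,\ldots,q+1$, the first of size $\rho$ and the others of size three. We write $X_{[i,k]}$ for the corresponding submatrices. If $j\leq n-3$ lies in block $k$, then $j+3$ lies in block $k+1$. Hence $X_{[i,k]}=0$ and $W_{[i,k]}=0$ for $i>k+1$. For $1\leq k\leq q$, the matrix $X_{[k+1,k]}$ is upper unitriangular and $W_{[k+1,k]}=I$.

\smallskip
\emph{Step 2: the similarity.} For an $n\times n$ matrix, let the subscript $-$ denote its first $n-3$ columns. We define an integral matrix $U$, with columns $u_1,\ldots,u_n$, by $u_i=e_i$ for $i\leq3$ and
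\begin{equation}\label{eq:recursion}
u_{j+3}=XU_-\Delta^{-1}e_j-\sum_{i\leq j+2}W_{ij}u_i,\qquad 1\leq j\leq n-3 .
\end{equation}
This is a valid recursion, because $\Delta^{-1}e_j$ is supported in the block of $j$, whose indices are at most $j+2$. In matrix form it reads
\begin{equation}\label{eq:intertwine}
XU_-=UW\Delta .
\end{equation}

Induction in \eqref{eq:recursion} shows that $U$ is block upper triangular. For $j\leq\rho$ we have $U_-\Delta^{-1}e_j=e_j$, so the leading principal submatrix of $U$ of size $\rho+3$ is upper unitriangular and independent of $\Delta$. Comparing the blocks $[k+1,k]$ in \eqref{eq:intertwine} gives
\[
X_{[k+1,k]}U_{[k,k]}=U_{[k+1,k+1]}Q_k,\qquad1\leq k\leq q .
\]
It follows that $U\in\SL_n(\Z)$ and that
\begin{equation}\label{eq:lastblock}
U_{[q+1,q+1]}=R\,Q_1^{-1}\cdots Q_q^{-1},
\end{equation}
with $R$ independent of $\Delta$. By \eqref{eq:intertwine}, there are integral matrices $B$ and $D$ such that
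\[
X':=U^{-1}XU=\begin{bmatrix}W_0\Delta&B\\C\Delta&D\end{bmatrix}.
\]

\smallskip
\emph{Step 3: the Schur complement.} The matrix $S=D-CW_0^{-1}B$ is the Schur complement of $W_0\Delta$ in $X'$, so it lies in $\SL_3(\Z)$. To find its dependence on $\Delta$, put
\[
\Omega=\begin{bmatrix}-CW_0^{-1}&I_3\end{bmatrix},\qquad
\Pi=\begin{bmatrix}0&I_3\end{bmatrix},\qquad
F=\begin{bmatrix}e_1&e_2&e_3\end{bmatrix}.
\]
Then $\Omega X'=S\Pi$, that is, $\Omega=S\Pi U^{-1}X^{-1}U$. Since $UF=F$ and $U$ is block upper triangular,
\begin{equation}\label{eq:corner}
\Omega F=S\,\big(U_{[q+1,q+1]}\big)^{-1}\,\Pi X^{-1}F .
\end{equation}
The matrix $\begin{bmatrix}F&X_-\end{bmatrix}$ is upper unitriangular, so its columns form a basis of $\Z^n$. The map $\Pi X^{-1}$ is onto $\Z^3$ and annihilates the columns of $X_-$. Therefore $\Pi X^{-1}F$ is invertible. Neither this matrix nor $\Omega F$ depends on $\Delta$, and \eqref{eq:lastblock} and \eqref{eq:corner} yield
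\begin{equation}\label{eq:schur}
S=S_0\,Q_1^{-1}\cdots Q_q^{-1},
\end{equation}
where $S_0\in\SL_3(\Z)$ is the value of $S$ for $\Delta=I$.

\smallskip
\emph{Step 4: the factors.} We now choose $\Delta$. By Lemma~\ref{lem:48}, write
\[
T_3^{-2}S_0=Q_{48}\cdots Q_1,\qquad Q_k\in\cQ,
\]
and set $Q_k=I$ for $k>48$. Then \eqref{eq:schur} gives $S=T_3^2M$, where $M=I$ if $q\geq48$ and $M=Q_{48}\cdots Q_{q+1}$ otherwise. Hence
\[
X'=\begin{bmatrix}W_0&0\\C&T_3\end{bmatrix}
\begin{bmatrix}I&0\\0&T_3MT_3^{-1}\end{bmatrix}
\begin{bmatrix}\Delta&W_0^{-1}B\\0&T_3\end{bmatrix}.
\]
The two outer factors lie in $\cP_2$ by Lemma~\ref{lem:coprime}.i); for $n=3$ they are simply $T_3$. The middle factor is the identity if $q\geq48$, and lies in $\cP_{2(48-q)}$ otherwise. The total number of positive factors is even, so by \eqref{eq:invariance} the bound passes from $X'$ to $X$.
\end{pf}

Combining the two propositions, we arrive at the main result.

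\begin{thm}\label{thm:main}
Let $n\geq3$, and let $A$ be an integral $n\times n$ matrix with positive determinant.
\begin{itemize}
\item[a)] If $\det A=1$ and $n\geq147$, then $A=\Phi_5\Phi_4\Phi_3\Phi_2\Phi_1$ with five integral positive factors.
\item[b)] If $\det A=1$ and $n<147$, then $\ell(A)\leq103-2\lfloor n/3\rfloor\leq101$.
\item[c)] If $\det A>1$, the bounds in a) and b) hold with one additional factor.
\item[d)] If $n$ is even, then $\ell(-I)=5$, so that a) is optimal for even $n$. If $n$ is odd, then $\ell(\diag(-1,\ldots,-1,1))\geq4$.
\end{itemize}
\end{thm}

\begin{pf}
a,b) By Proposition~\ref{prop:stair}, $A$ is congruent to a staircase matrix in $\SL_n(\Z)$. Proposition~\ref{prop:four} and \eqref{eq:invariance} give
\[
\ell(A)\leq5+2\max\{0,\,49-\lfloor n/3\rfloor\}.
\]

c) Write $A=gDh$ in Smith normal form, with $D$ positive and diagonal and $g,h\in\GL_n(\Z)$. Then $A=(gh^{-\top})(h^\top Dh)$. The second factor is integral and positive, and the first lies in $\SL_n(\Z)$ because $\det A>0$.

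d) The lower bounds hold over the reals and are due to Ballantine \cite{B2}; we recall the arguments. If $-I=YZ$ with $Y,Z\in\cP_2$, then $Y=-Z^{-1}$, although $Y$ and $Z$ both have positive spectrum. If a symmetric matrix $A$ equals $\Phi_3\Phi_2\Phi_1$, then $\Phi_1^{-1/2}A\Phi_1^{-1/2}$ has the spectrum of $\Phi_3\Phi_2$, and so $A$ is positive.

It remains to factor $-I$ when $n=2d\geq4$. Let $\Lambda$ be a $d\times d$ direct sum of copies of $T_2$ and $T_3$. Both $\Lambda$ and $\Lambda^{-1}$ are coprime to $I_d$, so Lemma~\ref{lem:coprime}.i) gives
\[
\begin{bmatrix}I&-5I\\I&-4I\end{bmatrix}
=\begin{bmatrix}\Lambda&0\\\Lambda&I\end{bmatrix}
\begin{bmatrix}\Lambda^{-1}&-5\Lambda^{-1}\\0&I\end{bmatrix}\in\cP_4 .
\]
The left-hand side equals $g(-\Phi)g^{-1}$, where
\[
\Phi=\begin{bmatrix}I&I\\I&2I\end{bmatrix}\in\cP_1,\qquad
g=g^{-1}=\begin{bmatrix}I&-2I\\0&-I\end{bmatrix}.
\]
Thus $-\Phi\in\cP_4$, and $-I=(-\Phi)\Phi^{-1}\in\cP_5$.
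\end{pf}

The planar half-turn, which is the worked example in \cite{AG}, therefore has no integral factorization, while the direct sum of two half-turns has one of the shortest possible length.

\begin{remark}\normalfont
For even $n\geq148$ the worst case in $\SL_n(\Z)$ equals the worst case over the reals. For individual matrices, however, the two counts can differ in every dimension. The matrix
\[
Y=ab^{-2}=\begin{bmatrix}3&1\\2&1\end{bmatrix}
\]
has eigenvalues $2\pm\sqrt3$, so $A=Y\oplus I$ is a product of two real positive factors. If $A=\Phi_2\Phi_1$, then $A^\top\Phi_1=\Phi_1A$. Since $1$ is not an eigenvalue of $Y$, both factors are block diagonal. They cannot both be integral, by Theorem~\ref{thm:plane}.a), because $\bar\varepsilon(Y)=-1$.
\end{remark}

\section{Concluding remarks}\label{sec:remarks}

The planar theorem of \cite{AG} cannot be strengthened to integral factors with any bound on their number. In contrast, for $n\geq147$ every integral matrix with positive determinant has six integral positive factors, the number that \cite{AG} constructs over the reals, and it has five when the determinant is one. The construction uses Smith normal forms, linear equations over $\Z$, and the Carter--Keller factorization of a single $3\times3$ matrix. We have not estimated the entries or the condition numbers of the factors.

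The threshold $147=3(48+1)$ comes from the constant in Lemma~\ref{lem:48}, and any improvement of that constant lowers it. Three questions remain open. We do not know whether five factors suffice in $\SL_n(\Z)$ for $3\leq n<147$. For odd $n\geq147$ the worst case in $\SL_n(\Z)$ is four or five, and we have not decided which. Finally, we do not know whether the additional factor in Theorem~\ref{thm:main}.c) is ever needed.

\end{document}
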